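# Tempering on Function Space: Posterior Sampling at the Cost of a Bounded Number of Forward Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tempered preconditioned Crank–Nicolson methods for Bayesian inverse problems with a Gaussian prior on a Banach space, $m$ observations and a small noise level $\sigma$. We prove that a multilevel tempering chain, started from the prior and using no derivatives, samples the posterior for typical data at the cost of a bounded number of forward solves of accuracy $\sigma$. With a single solver it needs $O(\log^2(1/\sigma))$ evaluations. This holds for every real-analytic forward map, and for every locally Sobolev map whose derivative is almost everywhere surjective. Nothing is assumed about modes, curvature or growth. For $C^1$ maps, the limiting constant is polynomial in $m$ and in the conditioning of the derivative. We also show that Generalized Parallel Tempering, in equilibrium, renews its replicas within $O(\log^2(1/\sigma))$ sweeps. If the derivative is only known to have rank at least $r<m$, tempering needs at most $\sigma^{-(m-r)}$ evaluations up to logarithms. No algorithm improves this exponent, even for $C^\infty$ maps and with access to all derivatives.

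## 1 Introduction

A Bayesian inverse problem asks for the law of a function $\theta$ given $m$ noisy measurements $y=F(\theta)+\sigma\eta$. When $\sigma$ is small, this law concentrates around a level set of $F$, which is curved, infinite-dimensional and often disconnected. The preconditioned Crank–Nicolson (pCN) algorithm [7] mixes at a rate independent of the discretization [12], but its step must shrink with $\sigma$. A random walk on a ridge of width $\sigma$ needs about $\sigma^{-2}$ steps to travel a unit distance [4], and it rarely passes between components. Rejection sampling from the prior finds all components, but takes about $\sigma^{-m}$ evaluations. Each evaluation also becomes more expensive, since the numerical error has to stay below the noise.

Latz, Madrigal-Cianci, Nobile and Tempone [15] proposed to treat such posteriors, for black-box $F$, by *Generalized Parallel Tempering* (GPT). Their method runs one chain per temperature and permutes the states by a rejection-free rule. They observed large gains on manifold-concentrated, multi-modal and high-dimensional examples. Their spectral gap bound does not explain these gains, because it is no better than the gap of the slowest chain without swaps. They left open the role of the temperatures, a multilevel extension, and the construction of a sampler robust to both multi-modality and dimension.

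The available theory treats these difficulties separately. Bounds for tempering on multi-modal targets usually start from a decomposition into well-behaved pieces [9, 17, 29]. Samplers that are robust to small noise rely on a Laplace approximation [23, 25] or on derivatives of $F$ [3]. We know of no earlier bound for a derivative-free Markov chain on function space that covers curved, multi-modal posteriors and grows more slowly than every power of $1/\sigma$.

In this work we show that pCN moves on a geometric ladder of temperatures handle all of these difficulties together. Our contributions are the following.

First, we analyze a one-replica scheme in which hot levels use coarse solvers. Started from the prior, it produces a posterior sample at a cost comparable to *one evaluation of the likelihood*, uniformly in $\sigma$ (Theorem 1). It suffices that $F$ be locally Sobolev with almost everywhere surjective derivative. This is the Bouleau–Hirsch condition [6], the classical criterion for $F(\theta)$ to have a density. For analytic $F$, no rank condition is needed (Proposition 5). For $C^1$ maps, the limiting constant depends only on the linearization, and polynomially so (Theorem 2).

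Second, we treat the GPT algorithm of [15] itself. With $O(\log(1/\sigma))$ temperatures, a replica is replaced by a fresh prior draw within $O(\log^2(1/\sigma))$ sweeps (Theorem 3).

Third, we determine what happens when the derivative loses rank. The worst-case number of evaluations is $\sigma^{-(m-r)+o(1)}$, and tempering attains it (Theorems 1 and 4). On function space, therefore, analytic forward maps are always tractable in the small-noise limit, while $C^\infty$ maps can leave nothing better than rejection sampling.

The proofs do not decompose the posterior into modes. We take a posterior sample and add Ornstein–Uhlenbeck noise at every scale between $\sigma$ and $1$. At each scale, the resulting law is dominated by a multiple of the tempered posterior at the matching temperature. This gives a flow from the posterior to the prior whose congestion does not accumulate along the ladder.

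Section 2 introduces the setting and Section 3 the algorithms. Section 4 contains the upper bounds and a discussion of their scope. Section 5 gives examples and the lower bound, and Section 6 concludes. Two technical proofs are in the Appendix.

## 2 Problem setting

### 2.1 Notation

Let $\Theta$ be a separable Banach space and $\gamma$ a centered Gaussian measure on it with full support and Cameron–Martin space $\mathcal H$. The letter $\xi$ denotes an independent draw from $\gamma$. The Ornstein–Uhlenbeck kernel $O_t(x,\cdot)$ is the law of
$$e^{-t}x+\sqrt{1-e^{-2t}}\,\xi .$$
The operators $O_t=e^{t\mathcal L}$ are self-adjoint and positive semi-definite on $L_2(\gamma)$.

We write $\mathbb D^{1,2}$ for the Gaussian Sobolev space [5, 22]. A Borel map $F:\Theta\to\mathbb R^m$ is *locally Sobolev* if for each $\delta>0$ there is $F'\in\mathbb D^{1,2}$ with $\gamma(F\ne F')\le\delta$. Its derivative $DF(\theta):\mathcal H\to\mathbb R^m$ is then defined almost everywhere, and we set $\Gamma=DF\,DF^*$. Locally Lipschitz maps are locally Sobolev, because they agree with globally Lipschitz maps on compact sets.

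For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$. Inequalities between measures are understood setwise.

### 2.2 Bayesian inverse problems

The data are generated by the model
$$y=F(\theta^\dagger)+\sigma\eta,\qquad \theta^\dagger\sim\gamma,\quad \eta\sim\mathcal N(0,I_m),\quad 0<\sigma\le1, \tag{1}$$
with $\theta^\dagger$ and $\eta$ independent. The forward map is available through Borel *solvers* $F_h$, $h\in(0,1]$, with error of order $h$. One evaluation of $F_h$ costs $h^{-\kappa}$, where $\kappa\ge0$. The case $F_h=F$, $\kappa=0$ is that of a single exact solver, for which the cost is the number of evaluations.

The target is the posterior
$$\mu(d\theta)\propto\exp\!\Big(-\frac{|F_\sigma(\theta)-y|^2}{2\sigma^2}\Big)\gamma(d\theta).$$
Section 5.1 explains how to pass from $F_\sigma$ to $F$.

### 2.3 Metropolis–Hastings and tempering

Fix $a\in(1,2]$. As in [15], we use geometric temperatures $T_k=a^{k-1}$. Put $\sigma_k=\sigma\sqrt{T_k}$, let $K-1$ be the last index with $\sigma_k\le1$, and reserve level $K$ for the prior. Define
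$$\ell_k=\exp\!\Big(-\frac{|F_{\sigma_k}-y|^2}{2\sigma_k^2}\Big)\quad(k<K),\qquad \ell_K=1,\qquad Z_k=\gamma(\ell_k),\qquad \mu_k=\frac{\ell_k\gamma}{Z_k}.$$
Then $\mu_1=\mu$ and $K\le 2+2\log(1/\sigma)/\log a$.

For $k<K$, the kernel $p_k$ is pCN with a random step size [7]. It draws $t$ uniformly from $[0,\sigma_k^2]$, proposes $\theta'\sim O_t(\theta,\cdot)$, and accepts with probability $1\wedge\ell_k(\theta')/\ell_k(\theta)$. At the last level, $p_K(\theta,\cdot)=\gamma$. Let $P_k$ be the associated operators. Writing $q_k$ for the proposal kernel, we set
$$\omega_k(d\theta,d\theta')=\big(\ell_k(\theta)\wedge\ell_k(\theta')\big)\gamma(d\theta)q_k(\theta,d\theta'),\qquad
\mathcal E_k(g)=\frac12\int\big(g(\theta)-g(\theta')\big)^2d\omega_k .$$
Each $P_k$ is $\mu_k$-reversible. It is also positive semi-definite, because $O_t$ is and $\ell\wedge\ell'=\int_0^\infty 1_{\ell>s}1_{\ell'>s}\,ds$.

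## 3 Two tempering schemes

### 3.1 Generalized Parallel Tempering

We recall the unweighted algorithm of [15], with the full perm-utation group. Its state is $\boldsymbol\theta\in\Theta^K$ and its invariant law is $\boldsymbol\mu=\mu_1\times\dots\times\mu_K$. The swapping operator $\mathbf Q$ applies a permutation $\varsigma$ chosen with probability proportional to $\prod_k\ell_k(\theta_{\varsigma(k)})$. With $\mathbf P=P_1\otimes\dots\otimes P_K$, one *sweep* is $\mathbf{QPQ}$.

A replica can be followed through the permutations. We say that it is *renewed* in a sweep if it occupies level $K$ when $\mathbf P$ is applied, so that it is replaced by an independent prior draw.

### 3.2 Multilevel tempering with one replica

Our second scheme is simulated tempering [19] with explicit weights. Let $r$ be the rank in Assumption 1 below, and put
$$w_k=\sigma_k^{\kappa/2-r}\quad(k<K),\qquad w_K=1,\qquad S=\sum_{k<K}\sigma_k^{-\kappa/2}.$$
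For fixed $a$, the sum $S$ is of order $\log(1/\sigma)$ if $\kappa=0$ and of order $\sigma^{-\kappa/2}$ if $\kappa>0$.

> **Algorithm 1** (Multilevel tempering). Run $N$ independent *tours*. A tour draws $\theta\sim\gamma$, sets $k=K$, and repeats the following step until a step ends at level $K$.
>
> 1. Choose $k'$ uniformly from $\{k-1,k,k+1\}$. If $k'\notin\{1,\dots,K\}$, do nothing.
> 2. If $k'=k$, update $\theta$ with $p_k$.
> 3. Otherwise, move to level $k'$ with probability $1\wedge\dfrac{w_{k'}\ell_{k'}(\theta)}{w_k\ell_k(\theta)}$.
> 4. If the level is now $1$, record $\theta$.

Let $\widehat\mu$ be the empirical law of the recorded states, taken to be $\delta_0$ if there are none. Let $\widehat\theta$ be a draw from $\widehat\mu$, and let $\widehat Z$ be the number of recorded states divided by $Nw_1$. For given data, we measure the error by
$$\mathrm{err}=\max\Big\{\|\mathrm{Law}(\widehat\theta)-\mu\|_{TV},\ \ \sup_{|\mathcal Q|\le1}\mathbb E|\widehat\mu(\mathcal Q)-\mu(\mathcal Q)|,\ \ \mathbb E|\widehat Z/Z_1-1|\Big\}.$$

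Identify level $K$ with a single state $*$. The tours are then the excursions from $*$ of a Markov chain that is reversible for the finite measure
$$\pi=\delta_*+\sum_{k<K}w_k\ell_k\gamma\times\delta_k .$$
For $f$ with $f(*)=0$, write $f_k=f(\cdot,k)$ and $f_K=0$. The Dirichlet form of the chain is
$$\mathcal D(f)=\frac13\sum_{k<K}\Big[w_k\mathcal E_k(f_k)+\int(f_k-f_{k+1})^2\,(w_k\ell_k\wedge w_{k+1}\ell_{k+1})\,d\gamma\Big]. \tag{2}$$

## 4 Cost and ergodicity in the small-noise limit

### 4.1 Preliminaries

**Assumption 1.** There are an integer $r$ and a number $d$, with $0\le r\le d\le m$, such that:

- **C1.** $F$ is locally Sobolev and $\operatorname{rank}DF\ge r$ almost everywhere.
- **C2.** For every $\delta>0$ there is a Borel set $Y\subset\mathbb R^m$ with $\gamma(F\in Y)\ge1-\delta$ that meets $O(h^{-d})$ cubes of the grid of mesh $h$, uniformly in $h\in(0,1]$.
- **C3.** $|F_h-F|\le hb$ for all $h$, where $b$ is Borel and finite almost everywhere.

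Condition C2 always holds with $d=m$. The main case is $d=r$, which includes every map whose derivative is almost everywhere surjective. In this section, constants may depend on the model, the solvers and the tolerances $\delta,\varepsilon$. They never depend on $\sigma$, $a$ or $y$.

Our first result says that a perturbation of size $h$ moves $F$ by $O(h)$, and spreads it over $r$ dimensions at that scale.

**Proposition 1.** *Under C1 and C3, for every $\delta>0$ there are $L<\infty$ and a Borel set $G\subset\{b\le L\}$ with $\gamma(G)\ge1-\delta$ and the following properties.*

*(a) Let $x\in G$ and $h\in(0,1]$. If $t$ is uniform on $[h^2/4,h^2/2]$ and $\theta\sim O_t(x,\cdot)$, then*
$$\mathbb P\big(|F(\theta)-F(x)|\le Lh,\ b(\theta)\le L\big)\ge\tfrac12 .$$

*(b) For all $v\in\Theta$, $s\in(0,1]$, $z\in\mathbb R^m$ and $h>0$,*
$$\mathbb P\big(v+s\xi\in G,\ |F(v+s\xi)-z|\le h\big)\le L(h/s)^r .$$

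*Proof.* See Appendix A. ∎

Next we collect what is needed about the data.

**Proposition 2.** *Under Assumption 1, for every $\delta\in(0,\frac12]$ there are $G,L$ as in Proposition 1 and $M<\infty$ such that, with probability at least $1-\delta$ over $y$:*

1. *$Z_1\ge\sigma^d/M$.*
2. *The set $G_y=\{x\in G:|F(x)-y|\le M\sigma\}$ satisfies $\mu(G_y)\ge1-\delta$.*
3. *$\sum_{k<K}\sigma_k^{-r-\kappa/2}Z_k\le MS$.*
4. *If $F_h=F$, then $Z_k\le M\sigma_k^r$ for all $k<K$.*

*The same holds if the noise in (1) has any level smaller than $\sigma$.*

*Proof.* Put $\delta'=\delta/10$. Choose $Y$ from C2 and $R<\infty$ so that $G_0=\{F\in Y,\ b\le R\}$ has measure at least $1-\delta'$ and $\mathbb P(|\eta|>R)\le\delta'$. Let $\Omega=\{\theta^\dagger\in G_0,\ |\eta|\le R\}$.

For a grid cube $\square$ of mesh $\sigma$, set $n(\square)=\gamma(G_0\cap\{F\in\square\})$. Let $\square^\dagger$ be the cube containing $F(\theta^\dagger)$. On $\Omega$, every $\theta\in G_0$ with $F(\theta)\in\square^\dagger$ satisfies $|F_\sigma(\theta)-y|\le(2R+\sqrt m)\sigma$. Hence
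$$Z_1\ge c\,n(\square^\dagger)\ \text{ on }\Omega,\qquad\text{and}\qquad \mathbb P(\theta^\dagger\in G_0,\ \square^\dagger=\square)=n(\square). \tag{3}$$
At most $C\sigma^{-d}$ cubes have $n(\square)>0$. So the event $\Omega\cap\{n(\square^\dagger)<\delta'\sigma^d/C\}$ has probability at most $\delta'$. This gives the first claim.

For fixed $\theta$ and $\rho\ge0$, (3) also gives
$$\mathbb E\Big[1_\Omega\frac{\ell_1(\theta)}{Z_1}1_{\{|F_\sigma(\theta)-y|\ge\rho\sigma\}}\Big]
\le\frac{e^{-\rho^2/4}}c\sum_\square\ \sup_{\operatorname{dist}(z,\square)\le R\sigma}e^{-|F_\sigma(\theta)-z|^2/4\sigma^2}\le C_0e^{-\rho^2/4},$$
where $C_0\ge1$ depends only on $R$ and $m$. Choose $G$ and $\rho$ so that $C_0\gamma(G^c)+C_0e^{-\rho^2/4}\le\delta\delta'$. Integrate the last bound over $G^c$ with $\rho=0$, and over $G$ with the chosen $\rho$. For $M\ge\rho+L$ we obtain $\mathbb E[1_\Omega\,\mu(G_y^c)]\le\delta\delta'$. Markov's inequality gives the second claim.

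Proposition 1(b), with $v=0$ and $s=1$, gives $\mathbb E[1_G(\theta^\dagger)e^{-|F(\theta^\dagger)-z|^2/2h^2}]\le Ch^r$ for every $z$. By Fubini's theorem, $\mathbb E[1_G(\theta^\dagger)Z_k]\le C\sigma_k^r$. Summing and applying Markov's inequality gives the third claim.

Finally, let $\lambda$ and $\lambda_G$ be the images of $\gamma$ and $1_G\gamma$ under $F$. By the Besicovitch differentiation theorem [20, Chapter 2], the ratio $\lambda(B(z,h))/\lambda_G(B(z,h))$ has a finite limit as $h\to0$, for $\lambda_G$-almost every $z$. Moreover, $\lambda_G(B(z,h))\le Lh^r$. Thus, for large $M'$ and outside an event of probability $2\delta'$,
$$\lambda\big(B(F(\theta^\dagger),h)\big)\le M'h^r\quad\text{for all }h>0 .$$
If also $|\eta|\le R$, then
$$Z_k=\int_0^\infty\lambda(B(y,u\sigma_k))\,ue^{-u^2/2}du\le M'\sigma_k^r\int_0^\infty(u+R)^rue^{-u^2/2}du .$$

The exceptional events have total probability less than $\delta$. The only properties of the noise that we used are its independence and its bound $R\sigma$ on $\Omega$. ∎

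We now construct the flow. Fix data as in Proposition 2 and let $\nu_1=\mu(\cdot\mid G_y)$. For $x\in G_y$, put $R_1(x,\cdot)=\delta_x$. For $1<k<K$, let $R_k(x,\cdot)$ be the law of $\theta$ in Proposition 1(a) with $h=\sigma_k$, conditioned on the event displayed there. Define
$$\nu_k=\int R_k(x,\cdot)\,\nu_1(dx),\qquad J_{ij}=\int R_i(x,\cdot)\times R_j(x,\cdot)\,\nu_1(dx).$$
The measure $J_{ij}$ is a coupling of $\nu_i$ and $\nu_j$.

**Proposition 3.** *There is $B<\infty$ such that*
$$\nu_i\le B\sigma^{r-d}\sigma_i^{-r}\,(\ell_i\wedge\ell_{i+1})\gamma\quad(i<K),\qquad
J_{ij}\le B\sigma^{r-d}\sigma_i^{-r}\,\omega_j\quad(i<j<K). \tag{4}$$

*Proof.* Under $\nu_i$ we have $|F-y|\le(L+M)\sigma_i$ and $b\le L$. Hence $\ell_j\ge e^{-(2L+M)^2/2}$ for every $j\ge i$. It therefore suffices to prove (4) with all likelihood factors replaced by $1$.

We have $\nu_1\le2M\sigma^{-d}1_{G_y}\gamma$. Removing the conditioning in $R_i$ and $R_j$ costs a factor of at most $4$. So let $x\sim\gamma$, and let $\theta\sim O_t(x,\cdot)$ and $\theta'\sim O_{t'}(x,\cdot)$ be conditionally independent. Here $t$ and $t'$ are the random times of $R_i$ and $R_j$, with $t=0$ if $i=1$.

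Given the times, the pair $(\theta,\theta')$ has law $\gamma(d\theta)O_{t+t'}(\theta,d\theta')$. The sum $t+t'$ lies in $[0,\sigma_j^2]$ and has density at most $4/\sigma_j^2$. The law of the pair is thus at most $4\gamma(d\theta)q_j(\theta,d\theta')$.

Suppose that $i>1$. Given $(t,t',\theta,\theta')$, Gaussian regression shows that $x$ has the law of $v+s\xi$, where $v$ is a linear combination of $\theta$ and $\theta'$ and
$$s^{-2}=1+\frac1{e^{2t}-1}+\frac1{e^{2t'}-1}\le\frac5{\sigma_i^2}.$$
By Proposition 1(b), the conditional probability that $x\in G_y$ is at most $L(\sqrt5M\sigma/\sigma_i)^r$. For $i=1$ we bound this probability by $1=(\sigma/\sigma_1)^r$.

Multiplying these estimates gives the bound on $J_{ij}$. The same argument without $\theta'$ gives the bound on $\nu_i$. ∎

### 4.2 The cost of multilevel tempering

We first reduce the error of Algorithm 1 to an inequality of Hardy type.

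**Proposition 4.** *The expected cost of one tour is at most*
$$C_\kappa\Big(1+\sum_{k<K}\sigma_k^{-r-\kappa/2}Z_k\Big), \tag{5}$$
*where $C_\kappa$ depends only on $\kappa$. Suppose that a Borel set $A\subset\Theta$ and a number $H$ satisfy*
$$\mu(1_Af_1)^2\le H\,\mathcal D(f)\qquad\text{for all bounded }f\ge0\text{ with }f(*)=0. \tag{6}$$
*Then $\mathrm{err}\le4\mu(A^c)+\sqrt{8H/N}$.*

*Proof.* Let $P_0$ be the transition operator of the chain killed at $*$, so that $\mathcal D(f)=\langle f,(I-P_0)f\rangle_\pi$. The probability of never reaching $*$ is $P_0$-invariant. Its Dirichlet form therefore vanishes, and by (2) it is zero almost everywhere.

Since $\pi(*)=1$, Kac's formula shows that the expected occupation measure of a tour is $\pi$. A step from level $k<K$ costs at most $2^{\kappa/2}\sigma_k^{-\kappa}$, and a step from $*$ costs at most $2^{\kappa/2}$. This proves (5).

Let $g$ be the indicator of $A\times\{1\}$, and let $V$ be the number of visits of a tour to this set. The Markov property and Kac's formula give
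$$\mathbb EV^2\le2\sum_{n\ge0}\langle g,P_0^ng\rangle_\pi .$$
For $\beta\in(0,1)$, put $f=\sum_n\beta^nP_0^ng$. Then $\langle f,g\rangle_\pi=\langle f,(I-\beta P_0)f\rangle_\pi\ge\beta\mathcal D(f)$. On the other hand, (6) says that $\langle f,g\rangle_\pi^2\le(w_1Z_1)^2H\mathcal D(f)$. Combining the two and letting $\beta\uparrow1$ gives
$$\mathbb EV^2\le2H(w_1Z_1)^2 .$$

The random measure $\widetilde\mu=(\widehat Z/Z_1)\widehat\mu$ is an average of $N$ independent terms with mean $\mu$. For $|\mathcal Q|\le1$, we treat $\mathcal Q1_A$ by its variance and $\mathcal Q1_{A^c}$ by its first moment:
$$\mathbb E|\widetilde\mu(\mathcal Q)-\mu(\mathcal Q)|\le2\mu(A^c)+\sqrt{2H/N}.$$
Taking $\mathcal Q=1$ bounds the error of $\widehat Z$. The other two errors follow from $|\widehat\mu(\mathcal Q)-\widetilde\mu(\mathcal Q)|\le|\widehat Z/Z_1-1|$ and $\mathrm{Law}(\widehat\theta)=\mathbb E\widehat\mu$. ∎

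**Theorem 1 (Cost of a posterior sample).** *Suppose that Assumption 1 holds, and let $\varepsilon\in(0,1)$. There are constants $C,C'$ such that, for every $\sigma\in(0,1]$ and with probability at least $1-\varepsilon$ over the data, Algorithm 1 has $\mathrm{err}\le\varepsilon$ whenever $N\ge C\sigma^{r-d}S$, and its expected cost is at most $C'NS$.*

*For fixed $a$, accuracy $\varepsilon$ is therefore reached at expected cost*
$$O\big(\sigma^{-(d-r)}\log^2(1/\sigma)\big)\quad\text{if }\kappa=0,\qquad\qquad O\big(\sigma^{-(d-r)}\,\sigma^{-\kappa}\big)\quad\text{if }\kappa>0,$$
*as $\sigma\to0$. If $d=r$ and $\kappa>0$, this is the cost of a bounded number of evaluations of $F_\sigma$.*

*Proof.* Apply Proposition 2 with $\delta=\varepsilon/8$. Its third claim and (5) bound the expected cost of a tour by $C'S$.

Since $f_K=0$, we have the telescoping identity
$$\nu_1(f_1)=\sum_{k=1}^{K-1}\nu_k(f_k-f_{k+1})+\sum_{k=1}^{K-2}(\nu_k-\nu_{k+1})(f_{k+1}). \tag{7}$$
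The ratios $w_{k+1}/w_k$ are bounded above and below, and $\sigma_k^{-r}/w_k=\sigma_k^{-\kappa/2}$. Jensen's inequality and (4) thus give
$$\nu_k(f_k-f_{k+1})^2\le C\sigma^{r-d}\sigma_k^{-\kappa/2}\int(f_k-f_{k+1})^2(w_k\ell_k\wedge w_{k+1}\ell_{k+1})\,d\gamma .$$
Using the coupling $J_{k,k+1}$, they also give
$$(\nu_k-\nu_{k+1})(f_{k+1})^2\le C\sigma^{r-d}\sigma_k^{-\kappa/2}\,w_{k+1}\mathcal E_{k+1}(f_{k+1}).$$
The Cauchy–Schwarz inequality in (7) yields $\nu_1(f_1)^2\le C\sigma^{r-d}S\,\mathcal D(f)$. So (6) holds with $A=G_y$ and $H=C\sigma^{r-d}S$. Proposition 4 gives $\mathrm{err}\le\varepsilon$ for $N\ge32H/\varepsilon^2$. ∎

The constants in Theorem 1 reflect the global shape of $F$ and can be exponential in $m$. For continuously differentiable maps, this dependence disappears from the leading term.

**Theorem 2 (A polynomial limiting constant).** *Let $F$ be continuously Fréchet differentiable. Suppose that $|F_h-F|\le h\,\epsilon(h)\,b$, where $b$ is locally bounded, $\epsilon$ is bounded and $\epsilon(h)\to0$ as $h\to0$. Let $\varepsilon\in(0,\frac12)$ and $\Lambda\ge1$ be such that the spectrum of $\Gamma(\theta)$ lies in $[1/\Lambda,\Lambda]$ outside a set of prior measure $(\varepsilon/20)^2$. Run Algorithm 1 with $r=m$ and $a=1+1/m$.*

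*For all sufficiently small $\sigma$, with probability at least $1-\varepsilon$ over the data, there is $N(y)$ such that $\mathrm{err}\le\varepsilon$ for all $N\ge N(y)$, and $N(y)$ tours have expected cost at most*
$$C_\kappa\,\varepsilon^{-3}m^2\big(m+\log(1/\varepsilon)\big)^2\Lambda^7\times\begin{cases}\log^2(1/\sigma),&\kappa=0,\\ \sigma^{-\kappa},&\kappa>0.\end{cases}$$
*The constant $C_\kappa$ depends only on $\kappa$.*

*Proof.* See Appendix B. ∎

The number of modes, the barriers between them and the curvature of the level sets affect only how small $\sigma$ has to be.

### 4.3 Renewal of replicas in GPT

In GPT, a replica can climb the ladder only by pushing others down. Under Assumption 1, a positive fraction of those others may be unable to move. The full permutation step allows the climbing replica to jump over them.

**Theorem 3 (Renewal time of GPT).** *Suppose that Assumption 1 holds with $d=r$ and $F_h=F$, and let $\varepsilon\in(0,1)$. There are $a_0\in(1,2]$ and $C<\infty$ with the following property for all $a\in(1,a_0]$ and $\sigma\in(0,1]$. Start GPT from $\boldsymbol\mu$, and let $\tau_k$ be the first sweep in which the replica initially at level $k$ is renewed. Then*
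$$\mathbb P(\tau_k>n)\le\varepsilon+\frac{CK}{\sqrt n}\qquad\text{for all }k\le K,\ n\ge1,$$
*where the probability is over the data and the chain.*

*Proof.* We first treat $k=1$. Fix data as in Proposition 2 with $\delta=\varepsilon/2$.

*Energy of the survival probability.* Add the position $j$ of a marked replica to the state, and give $(\boldsymbol\theta,j)$ the law $\boldsymbol\mu\times\mathrm{Unif}\{1,\dots,K\}$. On this space, $\mathbf Q$ is the orthogonal projection onto functions that are invariant under simultaneous permutation of the replicas and the mark.

Let $\Pi$ be multiplication by $1_{j\ne K}$. It commutes with $\mathbf P$, so $\mathbf M=\mathbf Q\Pi\mathbf{PQ}$ is self-adjoint with spectrum in $[0,1]$. The probability of no renewal in $n$ sweeps is $u=\mathbf M^n1$. This function is permutation invariant, and $\langle u,(I-\mathbf M)u\rangle\le1/(2n)$ by the spectral theorem.

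Write $u_j=u(\cdot,j)$. Put $\Delta_j=\langle u_j,(I-\mathbf P)u_j\rangle_{\boldsymbol\mu}$ for $j<K$, and $\Delta_K=\boldsymbol\mu(u_K^2)$. The last bound reads
$$\sum_{j\le K}\Delta_j\le\frac K{2n}. \tag{8}$$
Regard $P_i$ as acting on coordinate $i$. These operators are commuting positive semi-definite contractions, so
$$\langle u_j,(I-P_i)u_j\rangle_{\boldsymbol\mu}\le\Delta_j\qquad\text{for all }i,j. \tag{9}$$

*Active levels.* Put $\nu_K=\gamma$ and $J_{iK}=\nu_i\times\gamma$. By (4) and the fourth claim of Proposition 2, there is $p\in(0,\frac12]$, independent of $\sigma$, $a$ and $y$, such that
$$p\,\nu_i\le\mu_i,\qquad p\,J_{ij}\le a^{r(j-i)/2}\,\mu_j(d\theta)p_j(\theta,d\theta')\qquad(i<j\le K). \tag{10}$$
Choose $a_0$ with $a_0^{r/2}\le1+p$.

Write $\mu_i=p\nu_i+(1-p)\nu_i'$. Declare each level $1<i<K$ *active* independently with probability $p$, and declare levels $1$ and $K$ always active. Let $\mathbf m$ be the random product measure with factor $\nu_i$ at active levels and $\nu'_i$ at the others. Averaging over the active set gives
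$$\mathbb E\mathbf m=\nu_1\times\mu_2\times\dots\times\mu_K\le2\boldsymbol\mu .$$

*Moving the mark.* Let $A_{ij}$ be the event that $i<j$ are consecutive active levels. Its probability is at most $(1-p)^{j-i-1}$. On $A_{ij}$, obtain $\mathbf m'$ from $\mathbf m$ by replacing the factor $\nu_j$ with $\nu_i$. The measure $\mathbf m'$ is symmetric in coordinates $i$ and $j$. Permutation invariance of $u$ thus gives $\mathbf m'(u_i)=\mathbf m'(u_j)$, and hence
$$\mathbf m(u_i)-\mathbf m(u_j)=(\mathbf m-\mathbf m')(u_i)-(\mathbf m-\mathbf m')(u_j).$$

Couple $\mathbf m'$ and $\mathbf m$ by using $J_{ij}$ in coordinate $j$ and equal values elsewhere. Multiply this coupling by $1_{A_{ij}}$ and average over the active set. The resulting measure has mass $\mathbb P(A_{ij})$. By (10), it is at most
$$2p^{-1}a^{r(j-i)/2}\,\boldsymbol\mu(d\boldsymbol\theta)\,p_j(\theta_j,d\theta_j').$$
The Cauchy–Schwarz inequality and (9) now give
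$$\big|\mathbb E\big[1_{A_{ij}}(\mathbf m(u_i)-\mathbf m(u_j))\big]\big|\le C(1-p^2)^{(j-i)/2}\big(\sqrt{\Delta_i}+\sqrt{\Delta_j}\big).$$

We telescope along the active levels and use $\mathbb E\mathbf m(u_K)\le\sqrt{2\Delta_K}$. By (8),
$$\mathbb E\mathbf m(u_1)\le C\sum_j\sqrt{\Delta_j}\le CK/\sqrt n .$$
Since $0\le u\le1$, we have $\boldsymbol\mu(u_1)\le\delta+\mathbb E\mathbf m(u_1)$. Adding the probability $\delta$ of exceptional data proves the claim for $k=1$.

For $1<k<K$, apply the same argument to levels $k,\dots,K$, using the last sentence of Proposition 2. The colder coordinates keep their laws $\mu_i$ throughout. For $k=K$, use $\boldsymbol\mu(u_K)\le\sqrt{\Delta_K}$. ∎

The chain is reversible, so the bound also holds backwards in time. With high probability, the state at the target temperature descends from a prior draw made $O(\log^2(1/\sigma))$ sweeps earlier.

#### 4.3.1 Discussion and comparison to earlier results

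The bounds of [9, 17, 29] assume a partition or mixture decomposition with fast mixing in each piece. Here even a single component of the level set is explored slowly at the target temperature, and the number of components may be infinite. For finite-dimensional multi-modal Gibbs measures, Son [28] proves spectral gap bounds that are polynomial in the temperature; see also [24] for bounds in terms of the partition function. Root finding offers another route to level sets [21], but requires an optimization step and Jacobian weights.

Several ingredients come from earlier work. Tempering across resolutions appears in [16, 18], and multilevel MCMC in [8]. Regeneration at the hottest level is from [10], and the square-root allocation of work is that of multilevel Monte Carlo [11]. The flow is a continuous relative of the tree walk of Sinclair and Jerrum [26], built from the forward process of a diffusion model [27]. The new steps are the domination (4), which requires no decomposition of the posterior, and its use on a random set of levels in Theorem 3.

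Our results have limits. They concern a fixed number of observations and data generated by the model. They give guarantees at each fixed accuracy rather than an $L_2$ spectral gap. The constants in Theorems 1 and 3, and the threshold for $\sigma$ in Theorem 2, are not explicit. Finally, the guarantee from a cold start is for Algorithm 1, whereas Theorem 3 describes GPT in equilibrium.

## 5 Examples and a lower bound

### 5.1 Implementation remarks

*Solver accuracy.* Suppose that the $n$-th solver $F^{(n)}$ has $L_1(\gamma)$ error $O(2^{-\alpha n})$ and cost $O(2^{\beta n})$. Then $\sum_n2^{\alpha'n}|F^{(n)}-F|$ is integrable for every $\alpha'<\alpha$. Hence C3 holds for every $\kappa>\beta/\alpha$. The solvers need not be continuous.

*The exact posterior.* Replacing each $F_h$ by $F_{\delta h}$ multiplies the cost of an evaluation by $\delta^{-\kappa}$. The joint laws of parameter and data under $F$ and $F_{\delta\sigma}$ differ by at most $\gamma(1\wedge\delta b)$ in total variation. The expected distance between the two posteriors is at most twice this quantity. A fixed small $\delta$ thus extends the sampling guarantee of Theorem 1 to the exact posterior.

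*Storage.* If the solvers depend on nested sets of Karhunen–Loève coefficients, a level need only store the coefficients it uses. Additional ones are drawn from the prior when a colder level is proposed. The Dirichlet form of this chain is the restriction of (2) to functions of the stored coefficients. Proposition 4 applies to it with $1_A$ replaced by its conditional expectation.

### 5.2 Analytic forward maps

**Proposition 5.** *If $F:\Theta\to\mathbb R^m$ is real-analytic, then C1 and C2 hold with $d=r=\max_\theta\operatorname{rank}DF(\theta)$.*

*Proof.* The map is locally Lipschitz. Since $\mathcal H$ is dense, the Fréchet derivative has the same rank as its restriction to $\mathcal H$. The case $r=0$ is trivial. Otherwise, some $r\times r$ minor $g$ of $DF$, taken along fixed directions, is a nonzero analytic function.

Fix a countable subset of $\mathcal H$ that is dense in $\Theta$. By continuity, through each point there is a line, with direction in this subset, on which $g$ does not vanish identically. The zeros of $g$ on such a line are countable. Fubini's theorem gives $\gamma(g=0)=0$, which proves C1.

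The rank is constant on the open set $\{g\ne0\}$. By the constant rank theorem, each of its points has a neighborhood that is mapped into a Lipschitz image of an $r$-dimensional ball. Finitely many such neighborhoods carry all but $\delta$ of the prior mass. This proves C2. ∎

An example is the elliptic problem $-\nabla\cdot(e^\theta\nabla u)=f$, with a Gaussian prior on continuous functions and finitely many bounded linear observations of $u$. Theorems 1 and 3 apply without any identifiability or stability estimate. They still apply if $\theta$ enters through its square, which is how multi-modality is produced in the high-dimensional experiment of [15].

### 5.3 Conditioned diffusions

Let $\gamma$ be Wiener measure and $F$ the endpoint of a stochastic differential equation in $\mathbb R^m$ whose coefficients are smooth with bounded derivatives. In general $F$ is not continuous in the driving path. It belongs to $\mathbb D^{1,2}$, and under Hörmander's condition $\Gamma$ is almost surely invertible [22, Section 2.3]. Thus $d=r=m$.

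With Euler solvers, Theorem 1 samples paths conditioned on a typical endpoint, observed at precision $\sigma$, at cost $O(\sigma^{-\kappa})$ for any $\kappa>2$. No guided proposal is needed, and the exponent does not depend on $m$.

### 5.4 Smooth forward maps of deficient rank

With $d=m$ and $\kappa=0$, Theorem 1 uses $O(\sigma^{-(m-r)}\log^2(1/\sigma))$ evaluations. We now show that the exponent is optimal. The construction exploits the failure of Sard's theorem in infinite dimensions, first observed by Kupka [14].

**Theorem 4 (Optimality of the exponent).** *Let $0\le r<m$ and $0<\beta\le m-r$. Take $\Theta=\ell^2$ and $\gamma=\bigotimes_i\mathcal N(0,i^{-2})$. Consider any randomized algorithm that receives $(y,\sigma)$ and evaluates $F$, with all its derivatives, at no more than $\sigma^{-(m-r)+\beta}$ adaptively chosen points. There is a $C^\infty$ map $F$, with bounded derivatives of every order and $\operatorname{rank}DF\ge r$ everywhere, such that the output $\widehat\theta$ and the exact posterior $\mu$ satisfy*
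$$\limsup_{\sigma\to0}\ \mathbb E\,\|\mathrm{Law}(\widehat\theta\mid y)-\mu\|_{TV}\ge\tfrac45 .$$

*Proof.* Put $q=m-r$, $s_j=2^{-j!}$ and $n_j=10m\,j!$. Split the coordinates $i>r$ into consecutive blocks $I_j$ of sizes $n_j$, $j\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For each sign pattern $e\in\{\pm1\}^{I_j}$, let $\phi_j(e)$ be an independent uniform point of $[0,1]^q$. Define
$$\Psi_j(\theta)=\sum_e\phi_j(e)\prod_{i\in I_j}\chi(n_j^2e_i\,i\theta_i),\qquad F(\theta)=\Big(\theta_1,\dots,\theta_r,\ \sum_{j\ge1}s_{j-1}\Psi_j(\theta)\Big).$$
At any point, at most one pattern contributes to $\Psi_j$ and its derivatives. The $k$-th derivative of $\Psi_j$ has norm at most $C_kn_j^{4k}$, and $\sum_js_{j-1}n_j^{4k}<\infty$. So $F$ has the stated properties for every choice of the tables $\phi_j$.

Call $\theta$ *saturated* if $|i\theta_i|\ge n_l^{-2}$ for all $l$ and all $i\in I_l$. This event has prior probability at least $1-\sum_l1/n_l>0.82$. Take $\sigma=s_j$, and let $A_j$ be the set of saturated $\theta$ with $|F(\theta)-y|\le js_j$. A posterior draw and $\theta^\dagger$ have the same joint law with $y$. Therefore $\mathbb E\mu(A_j)\ge0.82-o(1)$ for every choice of tables.

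Suppose that $\theta\in A_j$ has sign pattern $e$ in block $j$. The later blocks contribute at most $2\sqrt m\,s_j$ to $F$. The earlier blocks contribute one of at most $2^{20m(j-1)!}$ values. Hence $\phi_j(e)$ lies in a set $U$, determined by $y$ and the earlier tables, whose volume is at most
$$C\,2^{20m(j-1)!}\big((j+2\sqrt m)s_j/s_{j-1}\big)^q=s_j^{\,q-o(1)} .$$

Let $e^\dagger$ be the pattern of $\theta^\dagger$ in block $j$. Form a table $\widetilde\phi$ by resampling the single entry $\phi_j(e^\dagger)$. Then $e^\dagger$, $\widetilde\phi$ and $(y,(\phi_l)_{l\ne j})$ are independent.

Run the algorithm with $\widetilde\phi$ in place of $\phi_j$, counting its output as one more query. Let $T$ be the resulting bound on the number of queries. Each query inspects at most one entry of the table. It meets $e^\dagger$ with probability at most $2^{-n_j}$, and a newly inspected entry lies in $U$ with probability at most $s_j^{q-o(1)}$. If neither event ever occurs, the true run is identical and its output is not in $A_j$. Consequently
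$$\mathbb P(\widehat\theta\in A_j)\le T\big(2^{-n_j}+s_j^{\,q-o(1)}\big)\le s_j^{\,\beta-o(1)} .$$
These bounds are summable in $j$. So for almost every choice of tables, the conditional probability that $\widehat\theta\in A_j$ tends to zero. Any such choice proves the theorem. ∎

## 6 Conclusions and future work

We have shown that tempered pCN methods are robust to dimension, multi-modality and concentration at the same time, without derivatives of the forward map. For analytic maps, and for Sobolev maps of full rank, the number of evaluations grows at most like $\log^2(1/\sigma)$. A hierarchy of solvers reduces the total cost to that of a bounded number of likelihood evaluations. Among smooth maps, a loss of rank makes the problem polynomially hard, and tempering attains the optimal exponent.

Three questions remain. The first is whether GPT itself converges in polylogarithmic time from the prior. The second is which moment conditions on $DF$ and $\Gamma^{-1}$ give the tours a suitably bounded variance without removing an exceptional set; this would yield the canonical Monte Carlo rate uniformly in $\sigma$. The third is what replaces Theorem 2 when the number of observations grows as the noise decreases.

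## Appendix

### A Proof of Proposition 1

Fix a small $\delta'>0$. Choose a Borel $F'\in\mathbb D^{1,2}$ and $L_0<\infty$ so that $E=\{F\ne F'\}\cup\{b>L_0\}$ has measure at most $\delta'$. We construct one subset of $E^c$ for each property, both of measure $1-O(\delta')$, and take $G$ to be their intersection.

*Property (a).* For $g\ge0$, let $g^*=\sup_{u>0}u^{-1}\int_0^uO_tg\,dt$. Hopf's maximal inequality [13] states that $\gamma(g^*>\lambda)\le C\gamma(g)/\lambda$. The average of $O_tg$ over $t\in[h^2/4,h^2/2]$ is at most $2g^*$. Thus, outside a set of $x$ of measure $C\delta'$, we have $\mathbb P(\theta\in E)\le\frac14$ for all $h$ simultaneously.

Let $\varphi$ be a component of $F'$, and put $\psi=(-\mathcal L)^{1/2}\varphi\in L_2(\gamma)$. Following [1], we use the identity
$$O_t\varphi-\varphi=\frac1{\sqrt\pi}\int_0^\infty\Big(\frac{1_{s>t}}{\sqrt{s-t}}-\frac1{\sqrt s}\Big)O_s\psi\,ds,$$
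which follows from the spectral theorem. The absolute value of the bracket, averaged over $t\in[h^2/4,h^2/2]$, is at most $9\min\{s^{-1/2},h^2s^{-3/2}\}$. This function is decreasing and has integral $36h$. The average of $|O_t\varphi-\varphi|$ is therefore at most $36h\,|\psi|^*$.

By the Gaussian Poincaré inequality, the variance of $\varphi$ under $O_t(x,\cdot)$ is at most $2t\,O_t|D\varphi|^2(x)$. For almost every $x$, these relations hold for almost every $t$. For such $x$ and all $h$,
$$\mathbb E|\varphi(\theta)-\varphi(x)|\le h\Big(\sqrt{2(|D\varphi|^2)^*(x)}+36|\psi|^*(x)\Big).$$
The factor in parentheses is finite almost everywhere, hence bounded outside a set of measure $\delta'/m$. Markov's inequality proves (a) for large $L$.

*Property (b).* There is nothing to prove if $r=0$. Otherwise, choose an orthonormal basis $(e_i)$ of $\mathcal H$ whose coordinate functionals extend continuously to $\Theta$. Let $I$ be a set of $r$ basis indices and $J$ a set of $r$ output indices. Write $\theta=v+\sum_{i\in I}u_ie_i$, where the $I$-coordinates of $v$ vanish. Under $\gamma$, the variables $v$ and $u\sim\mathcal N(0,I_r)$ are independent.

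Let $\det_{IJ}$ be the corresponding minor of $DF'$. For almost every $v$, the map $u\mapsto F'_J(v,u)$ belongs to $W^{1,2}_{\rm loc}(\mathbb R^r;\mathbb R^r)$ and has Jacobian $\det_{IJ}$. By the area formula, it maps the restriction of $\mathcal N(0,I_r)$ to $\{\det_{IJ}\ne0\}$ to an absolutely continuous measure. This is the finite-dimensional step of the Bouleau–Hirsch criterion [6].

Let $\varrho_v(z)$ be a finite, jointly measurable version of the density, for $v$ in a Borel set of full measure. For such $v$, define
$$G_{IJn}=\big\{(v,u):\ {\det}_{IJ}\ne0,\ |u|\le n,\ \varrho_v(F'_J(v,u))\le n\big\}.$$
For *every* $v$ and every Borel $A\subset\mathbb R^r$, the set $\{u:(v,u)\in G_{IJn},\ F'_J(v,u)\in A\}$ has Gaussian measure at most $n|A|$. Since it lies in a ball of radius $n$, its Lebesgue measure is at most $C_n|A|$.

For any $v_0\in\Theta$, the $u$-component of $v_0+s\xi$ is independent of its $v$-component and has density at most $s^{-r}$. It follows that
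$$\mathbb P\big(v_0+s\xi\in G_{IJn},\ |F'(v_0+s\xi)-z|\le h\big)\le C_n(2h/s)^r .$$
By C1, the countably many sets $G_{IJn}$ cover almost all of $E^c$. A finite union of them, intersected with $E^c$, has measure at least $1-2\delta'$ and satisfies (b). ∎

### B Proof of Theorem 2

Here $C$ and $c$ depend only on $\kappa$, while $C'$ may depend on everything except $\sigma$ and $y$. Put $\delta=\varepsilon/20$. Choose $R^2=C(m+\log(1/\varepsilon))\ge m$ with $\mathbb P(|\eta|>R)\le\delta^2$. Set
$$\mathcal B=\{|\eta|\le R\},\qquad \varphi(\eta)=e^{-|\eta|^2/2},\qquad u_0=\frac1{1600R^2\Lambda^3}.$$

**Step 1: the data.** The laws of $y$ and $F_\sigma(\theta^\dagger)+\sigma\eta$ are $o(1)$ apart in total variation, so we may assume that $y$ is the latter. Its density is then $(2\pi\sigma^2)^{-m/2}Z_1(y)$, and $\mu$ is the conditional law of $\theta^\dagger$. In particular, $\mathbb E[Z_k/Z_1]=(\sigma_k/\sigma)^m$.

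The laws of $y$ are tight, so $\sigma^{-m}Z_1\ge1/C'$ outside an event of probability $\delta$. Also, $S\to\infty$ as $\sigma\to0$. By (5) and Markov's inequality, outside an event of probability $2\delta$ and for small $\sigma$, the expected cost of a tour is at most
$$C\delta^{-1}S\,\sigma^{-m}Z_1. \tag{11}$$

**Step 2: an inequality in $\mathbb R^m$.** Let $\Gamma$ have spectrum in $[1/\Lambda,\Lambda]$, and let $u\in[u_0/2,u_0]$. Write $n_u$ for the density of $\mathcal N(0,2u\Gamma)$, and put $k_u(\eta,\eta')=n_u(\eta'-\eta)\,(\varphi(\eta)\wedge\varphi(\eta'))$. We claim that, for all bounded $g$ and $g'$,
$$\iint_{\mathcal B^2}\big(g(\eta)-g'(\eta')\big)^2k_u\,d\eta\,d\eta'\ \ge\ \frac{cu_0}\Lambda\int_{\mathcal B}(g-\bar g)^2\varphi\,d\eta, \tag{12}$$
where $\bar g$ is the $\varphi$-weighted mean of $g$ on $\mathcal B$.

The kernel $k_u$ is positive semi-definite, so $2\langle g,k_ug'\rangle\le\langle g,k_ug\rangle+\langle g',k_ug'\rangle$. The left side of (12) is therefore at least $\frac12\iint(g(\eta)-g(\eta'))^2k_u$. This is the Dirichlet form of random walk Metropolis for $\varphi1_{\mathcal B}$, with increments $X\sim\mathcal N(0,2u\Gamma)$.

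We use the following standard consequence of Gaussian isoperimetry and Cheeger's inequality (see [2]). Suppose that a kernel is reversible for a standard Gaussian conditioned on a convex set, and that its transition laws from any two points at distance at most $\Delta\le1$ overlap by at least $\alpha$. Then its Dirichlet form is at least $c\alpha^2\Delta^2$ times the variance.

Fix $\eta\in\mathcal B$. With probability at least $0.3-0.1$, we have both $2\eta\cdot X\le-|\eta|\sqrt{u_0/\Lambda}$ and $|X|^2\le20u_0\Lambda m$. On this event,
$$|\eta+X|^2\le|\eta|^2-\frac{|\eta|}{40R\Lambda^2}+\frac1{80\Lambda^2}.$$
Distinguishing the cases $|\eta|\ge R/2$ and $|\eta|<R/2$, we find that $\eta+X\in\mathcal B$ and $|\eta+X|^2\le|\eta|^2+1$.

If $|\widetilde\eta-\eta|\le\Delta=0.1\sqrt{u_0/\Lambda}$, the two proposal laws differ by at most $0.05$ in total variation. The points just described are accepted from either start with probability at least $e^{-1}$. So $\alpha\ge0.15/e$, which proves (12).

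**Step 3: charts.** Let $x$ be a point at which $\Gamma=\Gamma(x)$ has spectrum in $[1/\Lambda,\Lambda]$. Let $A$ be the Fréchet derivative at $x$, and define $A^+:\mathbb R^m\to\Theta$ by $\mathbb E[\xi\mid A\xi]=A^+A\xi$. Write $\theta=v+A^+\zeta$, with $\zeta=A\theta$ and $v\in\ker A$. Under the prior, $v$ and $\zeta\sim\mathcal N(0,\Gamma)$ are independent, and $O_t$ moves them independently. Let $\gamma_x$ be the law of $v$, and choose $R_x$ with $\gamma_x(\|v\|\le R_x)\ge\frac12$.

By the inverse function theorem, $\theta\mapsto(v,F(\theta))$ is a $C^1$ diffeomorphism from a neighborhood $U_x$ of $x$ onto a ball. Write its inverse as $\theta(v,z)=v+A^+\zeta(v,z)$. In this chart the prior is $\psi(v,z)\,\gamma_x(dv)\,dz$, with $\psi$ continuous and positive.

At $x$ we have $\partial_v\zeta=0$ and $\partial_z\zeta=I$. Shrink $U_x$ so that $b$ is bounded on it, $\psi$ is within a factor $1.1$ of a constant $\psi_x$, and
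$$\|\partial_v\zeta\|+\|\partial_z\zeta-I\|\le\delta_x .$$
The number $\delta_x$ is chosen in Step 4 and depends only on $R_x,m,\Lambda,\varepsilon$.

By inner regularity, there are finitely many disjoint compact sets $G_\alpha\subset U_{x_\alpha}$ whose union $G$ has measure at least $1-2\delta^2$. Let $G_y=G\cap\{|F-y|\le R\sigma\}$. By Step 1, $\mathbb E\mu(G_y^c)\le4\delta^2$ for small $\sigma$. So $\mu(G_y^c)\le\varepsilon/8$ outside an event of probability $2\delta$.

Let $V_\alpha$ be the set of $v$-coordinates of $G_\alpha\cap G_y$. On the disjoint union of these sets, define $\lambda=\sum_\alpha\psi_{x_\alpha}1_{V_\alpha}\gamma_{x_\alpha}$. For $\sigma_k\le s_0$, let $\nu_k$ be the image of $\lambda(dv)\,\varphi(\eta)1_{\mathcal B}(\eta)\,d\eta$ under
$$(v,\eta)\mapsto\theta(v,y+\sigma_k\eta).$$
We choose $s_0$, independently of $\sigma$ and $y$, so small that these points lie in disjoint neighborhoods of the $G_\alpha$ within the charts. By the solver assumption, we may also arrange that $\ell_k$ is within a factor $1.1$ of $\varphi(\eta)$ at these points and that $\ell_{k+1}\ge\varphi(\eta)/1.1$ there. Then
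$$1_{G_y}\ell_1\gamma\le2\sigma^m\nu_1,\qquad \nu_k\le2\sigma_k^{-m}(\ell_k\wedge\ell_{k+1})\gamma. \tag{13}$$
All the $\nu_k$ have the same total mass $n_0\le2\sigma^{-m}Z_1$.

**Step 4: one level.** Consider a pCN proposal at level $k$, with $\sigma_k\le s_0$, from $\theta(v,y+\sigma_k\eta)$. Restrict its time to $t=u\sigma_k^2$ with $u\in[u_0/2,u_0]$. Restrict the $v$-component of its noise to have norm at most $R_x$, which has probability at least $\frac12$. Write the proposed point as $\theta(v',y+\sigma_k\eta')$, with $\eta'\in\mathcal B$. For small $s_0$, all such points lie in the chart.

The $\zeta$-coordinates of the two points satisfy
$$\big|\sigma_k^{-1}(\zeta'-e^{-t}\zeta)-(\eta'-\eta)\big|\le2\delta_x(R_x+R)+C's_0 .$$
Given $v'$, the variable $\zeta'-e^{-t}\zeta$ has law $\mathcal N(0,(1-e^{-2t})\Gamma)$. The variables $u,\eta,\eta'$ range over a compact set. Thus, if first $\delta_x$ and then $s_0$ are small enough, the conditional density of $\eta'$ on $\mathcal B$ is at least $\frac12n_u(\eta'-\eta)$.

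For a bounded function $g$ on $\Theta$, write $g_v(\eta)=g(\theta(v,y+\sigma_k\eta))$. Apply (12) to $g_v$ and $g_{v'}$, and integrate over $v'$, $u$ and $v$. Different charts contribute disjoint parts of $\omega_k$, so
$$\mathcal E_k(g)\ge\frac{cu_0^2}\Lambda\,\sigma_k^m\int\!\!\int_{\mathcal B}(g_v-\bar g_v)^2\varphi\,d\eta\,\lambda(dv).$$
The measures $\nu_{k-1}$ and $\nu_k$ have the same $v$-marginal, and $\nu_{k-1}\le a^{m/2}\nu_k\le2\nu_k$. The Cauchy–Schwarz inequality gives
$$(\nu_{k-1}-\nu_k)(g)^2\le Cn_0\Lambda u_0^{-2}\,\sigma_k^{-m}\mathcal E_k(g). \tag{14}$$

**Step 5: conclusion.** At most $C'$ levels have $\sigma_k>s_0$. On these levels, keep $\nu_k$ equal to the last measure constructed. Since $b$ is bounded on the charts, this measure is at most $C'(\ell_k\wedge\ell_{k+1})\gamma$.

With $a=1+1/m$, the ratios $w_{k+1}/w_k$ are bounded above and below in terms of $\kappa$ alone. Inserting (13) and (14) into (7) gives
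$$\nu_1(f_1)^2\le n_0\big(C\Lambda u_0^{-2}S+C'\big)\mathcal D(f).$$
For small $\sigma$, the term $C'$ is absorbed. By (13), inequality (6) then holds with $A=G_y$ and
$$H=CR^4\Lambda^7S\,\sigma^m/Z_1 .$$
Testing (6) with $f=1$ away from $*$ shows that $H\ge\frac12$.

Take $N(y)=\lceil32H/\varepsilon^2\rceil$. Proposition 4 gives $\mathrm{err}\le\varepsilon$ for $N\ge N(y)$. By (11), the expected cost of $N(y)$ tours is at most $C\varepsilon^{-3}R^4\Lambda^7S^2$. Finally, $S\le Cm\log(1/\sigma)$ if $\kappa=0$, and $S\le Cm\,\sigma^{-\kappa/2}$ if $\kappa>0$. ∎
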